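# EXACT SURE SCREENING BOUNDARIES FOR THE MODIFIED BLUM-KIEFER-ROSENBLATT CORRELATION WITH A CONTINUOUS RESPONSE AND ARBITRARY PREDICTORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper we determine how small the modified Blum-Kiefer-Rosenblatt correlation (MBKR for short) of an important predictor can be before sure screening becomes impossible. Suppose at most $s$ of $p\ge 2s$ predictors are important. All of them must be kept with probability $1-\alpha\ge1/2$, and on average at most $M$ predictors independent of the response may be kept. Let $a=\log(p/M)$ and $b=\log(s/\alpha)$ diverge, with $a+b=o(n)$. If all variables are continuous, the minimax signal level is asymptotic to $(\sqrt a+\sqrt b)^2/(2n)$, and thresholding the sample MBKR attains it. If the response is continuous and the predictors are arbitrary, the level is asymptotic to $z/n$, where $z\ge a$ solves $z-a-a\log(z/a)=b\log(n/b)$. We give a rank procedure that attains this second boundary, and a regime in which thresholding the sample MBKR does not. We also extend the sure screening property of the original procedure from signals of order $n^{-\gamma}$ with $\gamma<1/4$ to all $\gamma<1$. This uses a marginal condition that every continuous response satisfies, and some such condition is necessary.

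*Key words and phrases:* Anderson-Darling statistic, Blum-Kiefer-Rosenblatt correlation, feature screening, minimax boundary, sure screening property, ties.

## 1. Introduction

Genomic studies often record expression levels, which are continuous, together with genetic markers, which are discrete and sometimes very unbalanced. When such predictors far outnumber the subjects, it is common to begin with marginal screening (Fan and Lv (2008)). Let $Y$ be the response and $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$ the predictors. A model-free procedure tries to retain the set $\mathcal A$ of indices $k$ for which the conditional distribution of $Y$ given $\mathbf x$ depends on $X_k$. It has the sure screening property if it does so with probability tending to one.

Zhou and Zhu (2018) proposed screening by the MBKR (MBKR-SIS for short), and recommended it especially for mixtures of continuous and discrete predictors. Their Theorem 2 assumes that the important predictors have MBKR at least of order $n^{-\gamma}$, with $\gamma<1/4$. It bounds the probability of losing one of them by $O\{n|\mathcal A|\exp(-d_1n^{1-4\gamma})\}$.

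Three lines of work are close to ours. The first gives exponential bounds for other model-free utilities, such as distance correlation (Li, Zhong and Zhu (2012)) and projection correlation (Liu et al. (2022)). The latter paper obtains the exponent $n^{1-2\gamma}$, for $\gamma<1/2$, without moment conditions.

The second concerns tests of mutual independence. Drton, Han and Shi (2020) showed that maxima of unweighted Blum-Kiefer-Rosenblatt statistics detect signals exceeding an unspecified multiple of $\log p/n$, under a variance condition on the alternative. Their theory is for U-statistics with bounded kernels and uniformly bounded eigenfunctions, and does not cover the MBKR.

The third finds exact constants in sequence models. Boundaries of the form $(\sqrt a+\sqrt b)^2$ govern support recovery with Gaussian or chi-square observations (Butucea et al. (2018); Gao (2019)). For global testing, it is known that small counts can change the Gaussian answer (Arias-Castro and Wang (2015); Mukherjee, Pillai and Lin (2015)).

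We make three contributions.

First, we replace the exponent $n^{1-4\gamma}$ by $n^{1-\gamma}$ when all variables are continuous, and by $n^{1-\gamma}/(1+\gamma\log n)$ when only the response is. Both hold for every $\gamma<1$, and continuity can be weakened to a regularity condition.

Second, for a continuous response and $a+b=o(n)$, we find the minimax signal level over all procedures, including its constant. It has the Gaussian form when the predictors are continuous. When they are arbitrary it has a Poisson form, and can be larger by an unbounded factor. To our knowledge this boundary is new.

Third, we show that, with a continuous response and arbitrary predictors, MBKR-SIS attains the optimal order but can miss the optimal constant. We construct a rank procedure that attains the constant.

Section 2 gives finite-sample inequalities and the improved sure screening property. Section 3 gives the minimax boundaries. Section 4 discusses limitations. All proofs are in the Supplementary Materials that follow it.

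## 2. The MBKR Correlation in Finite Samples

### 2.1. The utility and its margins

Let $X$ and $Y$ have distribution functions $F$ and $G$, and put $\sigma_X^2=F(1-F)$ and $\sigma_Y^2=G(1-G)$. Let $\rho(x,y)$ be the Pearson correlation of $I(X\le x)$ and $I(Y\le y)$, taken to be zero if either is degenerate. Let $\widehat\rho(x,y)$ be the same quantity for the empirical distribution of a random sample of size $n\ge2$. The MBKR and the estimator of Zhou and Zhu (2018) are
$$
\omega=\iint\rho^2(x,y)\,dF(x)\,dG(y),\qquad \widehat\omega=n^{-2}\sum_{i=1}^n\sum_{j=1}^n\widehat\rho^{\,2}(X_i,Y_j).
$$
For continuous margins, weighted statistics of this kind go back to De Wet (1980). We write $\omega_k$ and $\widehat\omega_k$ when $X$ is the $k$th predictor.

If the distribution may change with $n$, sure screening requires a condition on the margins.

**Example 1.** Let $Y$ be a positive integer variable with $\mathrm{pr}(Y>j)=\delta_j=\exp(-j!)$ for $j\ge1$. For $n=\lfloor1/\delta_j\rfloor$, let the first predictor be $I(Y>j)$ and let the others be independent noise. Then $\mathcal A=\{1\}$ and
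$$\omega_1\ge(1-\delta_j)(\delta_{j-1}-\delta_j)\sim n^{-1/j}.$$
This eventually exceeds any multiple of $n^{-\gamma}$, for each $\gamma>0$. Yet $\widehat\omega_1=0$ with probability at least $(1-\delta_j)^n\to e^{-1}$. Theorem 2 of Zhou and Zhu (2018) therefore cannot hold uniformly over all margins.

For $\kappa\ge1$, call $X$ *$\kappa$-regular* if
$$\mathrm{pr}\{0<1-F(X)\le t\}\le\kappa t\quad\text{for all }t>0.$$
Continuous variables are 1-regular. A variable whose largest value has probability at least $1/\kappa$ is $\kappa$-regular.

### 2.2. Two inequalities

The margins enter our first inequality through
$$
\Lambda(r)=r+\iint_{\sigma_X\sigma_Y>0}\min\Big\{1,\frac{r}{\max(\sigma_X^2,\sigma_Y^2)}\Big\}dF\,dG
\;\le\;\Lambda_G(r)=r+\int_{\sigma_Y>0}\min\Big(1,\frac r{\sigma_Y^2}\Big)dG .
$$

**Theorem 1.** ***(Estimation Error)***

1. *There is an absolute constant $C$ such that, for every distribution of $(X,Y)$ and every $z\ge1$,*
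$$\mathrm{pr}\big\{|\widehat\omega^{1/2}-\omega^{1/2}|>C\Lambda^{1/2}(z/n)\big\}\le e^{-z}.$$
2. *For every $G$ and $0<r\le1/2$, there is a pair $(X,Y)$, with $X$ binary and $Y\sim G$, such that $\omega\ge\{\Lambda_G(r)-3r\}/6$ and $\mathrm{pr}(\widehat\omega=0)\ge(1-r)^n$.*

The second part shows that $\Lambda_G$ gives the correct order of the worst-case error whenever it is much larger than $r$.

Under independence the constants can be made explicit. Let $Y$ be continuous and let $R_i$ be the rank of $Y_i$. For $B\subset\{1,\ldots,n\}$ with $0<m=|B|<n$, the two-sample Anderson-Darling statistic (Pettitt (1976)) is
$$
T(B)=\frac1{m(n-m)}\sum_{j=1}^{n-1}\frac{(nN_j-mj)^2}{j(n-j)},\qquad N_j=|\{i\in B:R_i\le j\}|.
$$
If $B=\{i:X_i\le x\}$, then $T(B)=T(B^c)=\sum_j\widehat\rho^{\,2}(x,Y_j)$.

**Theorem 2.** ***(Tail under Independence)*** *Let $Y$ be continuous and independent of $X$. Put $\lambda=1/2$ if $X$ is continuous, and $\lambda=1$ otherwise. For all $n\ge2$ and $z>0$,*
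$$\mathrm{pr}\big\{(n\widehat\omega)^{1/2}\ge\sqrt5+\sqrt{\lambda z}\big\}\le e^{-z}.$$
*For each fixed $B$, the same bound with $\lambda=1$ holds with $T(B)$ in place of $n\widehat\omega$.*

### 2.3. The screening procedure

We use the signal condition of Zhou and Zhu (2018) with a wider range of $\gamma$.

(A1) $\min_{k\in\mathcal A}\omega_k\ge2dn^{-\gamma}$, where $d>0$ and $0\le\gamma<1$.

Their procedure retains $\widehat{\mathcal A}=\{k:\widehat\omega_k\ge dn^{-\gamma}\}$.

**Theorem 3.** ***(Sure Screening Property)*** *Assume* (A1), *and suppose that for each $k$ at least one of $X_k$ and $Y$ is $\kappa$-regular. Put $z_n=n^{1-\gamma}/(1+\gamma\log n)$. There is $d_1>0$, depending only on $d$ and $\kappa$, such that*
$$\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})\ge1-3|\mathcal A|e^{-d_1z_n},\qquad
\mathrm{pr}\Big(|\widehat{\mathcal A}|\le\frac{9n^\gamma}{4d}\sum_{k=1}^p\omega_k\Big)\ge1-3pe^{-d_1z_n}.$$
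*If $Y$ and all the predictors are $\kappa$-regular, both bounds hold with $z_n=n^{1-\gamma}$.*

## 3. The Weakest Signal That Can Be Screened

### 3.1. A minimax criterion

Let $\mathcal N=\{k:X_k\text{ is independent of }Y\}$. A rule is any subset $\widehat{\mathcal A}$ computed from the sample, possibly with randomization. It is *valid at level $w$* on a class $\mathcal P$ if
$$
\mathrm{pr}(\mathcal A\not\subseteq\widehat{\mathcal A})\le\alpha\quad\text{and}\quad E|\widehat{\mathcal A}\cap\mathcal N|\le M \tag{3.1}
$$
for every distribution in $\mathcal P$ with $|\mathcal A|\le s$ and $\omega_k\ge w$ for all $k\in\mathcal A$. Let $w^*(\mathcal P)$ be the infimum of the levels at which some rule is valid. A rule *attains the boundary* if, for each $\epsilon>0$, it is valid at level $(1+\epsilon)w^*(\mathcal P)$ for all large $n$.

We consider three classes. In $\mathcal P_1$ all margins are continuous. In $\mathcal P_2$ the response is continuous and the predictors are arbitrary. The class $\mathcal P_3$ contains all distributions. None of them restricts the dependence among the predictors.

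The numbers $p,s,M,\alpha$ may vary with $n$. Put
$$a=\log(p/M),\qquad b=\log(s/\alpha),\qquad \ell=\log(n/b).$$

(A2) $1\le s\le p/2$, $0<\alpha\le1/2$, $a\to\infty$, $b\to\infty$ and $a+b=o(n)$.

The condition $b\to\infty$ holds whenever $\alpha\to0$.

Let $\Delta(x,z)=z-x-x\log(z/x)$, with $\Delta(0,z)=z$. This is the Kullback-Leibler divergence between Poisson distributions with means $x$ and $z$. For $x,y\ge0$, let $\Psi(x,y)$ be the root $z\ge x$ of $\Delta(x,z)=y$. The function $\Psi$ is continuous, nondecreasing in each argument and homogeneous of degree one. Since $\Delta(x,z)\ge(\sqrt z-\sqrt x)^2$,
$$x+y\le\Psi(x,y)\le(\sqrt x+\sqrt y)^2. \tag{3.2}$$

### 3.2. Two rules

Theorem 2 suggests running MBKR-SIS with an explicit threshold:
$$\widehat{\mathcal A}_\lambda=\big\{k:(n\widehat\omega_k)^{1/2}\ge\sqrt5+\sqrt{\lambda a}\big\}.$$

A rare category can have a large MBKR because its few members have extreme responses. To use that evidence fully, we add a rank version of Fisher's combination statistic,
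$$L(B)=\sum_{i\in B}\log_+\frac{n}{2\min(R_i,\,n+1-R_i)},$$
where $\log_+=\max(\log,0)$. Call $B$ a *split* of predictor $k$ if $0<|B|<n$ and $B$ equals $\{i:X_{i,k}\le x\}$ or $\{i:X_{i,k}>x\}$ for some $x$. Put $a'=a+\log(3n)$. The *split rule* retains $k$ if some split $B$ of that predictor satisfies
$$T^{1/2}(B)\ge\sqrt5+\sqrt{a'}\qquad\text{or}\qquad L(B)\ge\Psi(|B|,a'). \tag{3.3}$$
Searching over splits is familiar from screening with decision stumps (Klusowski and Tian (2020)). Neither of our rules uses $s$, $\alpha$ or the signal level.

### 3.3. The boundaries

**Theorem 4.** ***(Minimax Boundaries)*** *Assume* (A2).

1. *If all margins are continuous, then*
$$n\,w^*(\mathcal P_1)\sim\tfrac12(\sqrt a+\sqrt b)^2,$$
*and $\widehat{\mathcal A}_{1/2}$ attains the boundary.*
2. *If the response is continuous and the predictors are arbitrary, then*
$$n\,w^*(\mathcal P_2)\sim\Psi(a,b\ell),$$
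*and the split rule attains the boundary. The lower bound holds already for binary predictors.*
3. *For large $n$, no rule is valid on $\mathcal P_3$ at any level $w<1$.*

If $b\ell=o(a)$, allowing ties in the predictors doubles the boundary. If $a=o(b\ell)$, it changes the order. For instance, take $M=1$, fixed $\alpha$, and let $p$ and $s$ grow as powers of $n$. The boundary then has order $\log n/n$ on $\mathcal P_1$ and $(\log n)^2/n$ on $\mathcal P_2$. The factor $\ell$ corresponds to the logarithm in Theorem 3, and no procedure can avoid it.

The next result explains why a second rule is needed.

**Theorem 5.** ***(MBKR-SIS with Ties)*** *Assume* (A2).

1. *For an absolute constant $C$ and large $n$, the rule $\widehat{\mathcal A}_1$ is valid on $\mathcal P_2$ at level $(\sqrt a+C\sqrt{b\ell})^2/n$. It is thus within a constant factor of the boundary, and attains the boundary if $b\ell=o(a)$.*
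2. *If $a/(b\ell)\to c\in(0,\infty)$, there is $\eta=\eta(c)>0$ such that, for large $n$, no rule $\{k:n\widehat\omega_k\ge y_n\}$ with nonrandom $y_n$ is valid on $\mathcal P_2$ at level $(1+\eta)w^*(\mathcal P_2)$.*

## 4. Discussion

The weights in the MBKR make a rare category comparable with a continuous predictor. As a result, a predictor can have a sizeable MBKR although only a few observations carry information about it. Their number is approximately Poisson, and this produces the second boundary in Theorem 4.

Some questions remain. Our exact constants require a continuous response and $a+b=o(n)$. For a regular discrete response we have only the rates in Theorems 1 and 3. The constants are asymptotic, and convergence on $\mathcal P_2$ may be slow because it relies on $\ell\to\infty$. Finally, our results say nothing about important predictors that are marginally independent of the response.

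## Supplementary Materials

Throughout, $C$ is an absolute constant that may change from line to line. Write $[W]_q=(E|W|^q)^{1/q}$, and
$$\|f\|^2=\iint f^2\,dF\,dG,\qquad \|f\|_n^2=n^{-2}\sum_{i,j}f^2(X_i,Y_j).$$
Thus $\omega=\|\rho\|^2$ and $\widehat\omega=\|\widehat\rho\|_n^2$. Continuous margins are taken to be uniform on $(0,1)$, without loss of generality. We also use $\|\cdot\|$ for the norm of $L^2(0,1)$, and write $\bar v=\min(v,1-v)$.

By Markov's inequality, $|W|\le e[W]_{2q}$ except with probability $e^{-2q}$. If $S$ is a sum of independent $[0,1]$-valued variables and $ES=\mu$, then $Ee^{\theta S}\le\exp\{\mu(e^\theta-1)\}$ for all real $\theta$. Hence
$$
\mathrm{pr}(S\le x)\le e^{-\Delta(x,\mu)}\ \ (x\le\mu),\qquad \mathrm{pr}(S\ge x)\le e^{-\Delta(x,\mu)}\ \ (x\ge\mu). \tag{S.1}
$$
In particular, $\mathrm{pr}(|\sqrt S-\sqrt\mu|\ge t)\le2e^{-t^2}$.

### S1. Three lemmas

**Lemma 1.** *If $f$ is nonrandom, $0\le f\le1$ and $q\ge1$, then $\big[\|f\|_n-\|f\|\big]_{2q}\le C(q/n)^{1/2}$.*

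*Proof.* Let $U=\{n(n-1)\}^{-1}\sum_{i\ne j}f^2(X_i,Y_j)$ and $m=\lfloor n/2\rfloor$. As in Hoeffding (1963), $mU$ is an average of sums of $m$ independent $[0,1]$-valued variables with mean $\|f\|^2$. By Jensen's inequality it obeys the moment generating function bound above. Therefore $\mathrm{pr}(\sqrt m\,|\sqrt U-\|f\||\ge t)\le2e^{-t^2}$. Finally, $|\,\|f\|_n^2-U|\le1/n$. ∎

The next lemma allows $f$ to depend on the sample $\mathbf Z$.

**Lemma 2.** *Let $q\ge1$ be an integer. Let $f(x,y;\mathbf z)$ and $f^*(x,y;\mathbf z)$ be measurable with values in $[0,1]$. Suppose $f(\cdot;\mathbf z')\le f^*(\cdot;\mathbf z)$ whenever $\mathbf z$ and $\mathbf z'$ differ in at most $2q$ observations. Then*
$$\big[\|f(\cdot;\mathbf Z)\|_n\big]_{2q}^2\le C\Big\{\frac qn+\iint[f^*(x,y;\mathbf Z)]_{2q}^2\,dF\,dG\Big\}.$$

*Proof.* Let $\mathbf Z'$ be an independent copy of $\mathbf Z$. Expand $\|f\|_n^{2q}$ into products $\prod_{l\le q}f^2(X_{i_l},Y_{j_l};\mathbf Z)$. The indices in one product form a set $J$ with $|J|\le2q$. Form $\mathbf Z^J$ by replacing the observations in $J$ with those of $\mathbf Z'$.

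Then $f(\cdot;\mathbf Z)\le f^*(\cdot;\mathbf Z^J)$. Moreover, $\mathbf Z^J$ has the law of $\mathbf Z'$ and is independent of the original observations in $J$. Taking expectations and summing gives
$$E\|f(\cdot;\mathbf Z)\|_n^{2q}\le E\|f^*(\cdot;\mathbf Z')\|_n^{2q}.$$
Apply Lemma 1 conditionally on $\mathbf Z'$. Then use Minkowski's inequality in the form $[\iint f^{*2}]_q\le\iint[f^*]_{2q}^2$. ∎

For a $2\times2$ probability table $\mathbf t=(t_{ij})$, let $\varrho(\mathbf t)$ be the correlation of the row and column indicators, or zero if either is degenerate. Let $\sigma_1$ and $\sigma_2$ be their standard deviations.

**Lemma 3.** *Suppose $\sigma_1\sigma_2>0$. For any table $\mathbf t'$, put $H^2=\sum_{i,j}(\sqrt{t'_{ij}}-\sqrt{t_{ij}})^2$. Then*
$$|\varrho(\mathbf t')-\varrho(\mathbf t)|^2\le CH^2\min\Big\{\frac1{\max(\sigma_1^2,\sigma_2^2)},\ 1+\frac{|\varrho(\mathbf t)|}{\sigma_1\sigma_2}+\frac{H^2}{\sigma_1^2\sigma_2^2}\Big\}.$$

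*Proof.* By symmetry, assume that $\sigma_1\le\sigma_2$ and that column 1 has probability $v\le1/2$. Primes refer to $\mathbf t'$. For $i=0,1$, put $\xi_i=(\sqrt{t_{i1}},\sqrt{t_{i0}})$ and $\nu_i=t_{i1}/|\xi_i|^2$. Let $\psi(x,y)=x^2/(x^2+y^2)^{1/2}$, with $\psi(0,0)=0$. Every table, degenerate or not, satisfies
$$\sigma_2\varrho=|\xi_0|\psi(\xi_1)-|\xi_1|\psi(\xi_0).$$

Put $\mu=\min\{1,\sqrt{\nu_0+\nu_1}+H/\sigma_1\}$. We have $|\nabla\psi|\le2|x|/(x^2+y^2)^{1/2}\le2$. If $H\le|\xi_i|/2$, the gradient on the segment from $\xi_i$ to $\xi_i'$ has norm at most $4(\sqrt{\nu_i}+H/|\xi_i|)$. If $H>|\xi_i|/2$, this bound exceeds 2. Since $|\xi_i|\ge\sigma_1$, in both cases $|\psi(\xi_i')-\psi(\xi_i)|\le CH\mu$.

Also $\psi(\xi_i)\le\nu_i\le\mu$. It follows that $|\sigma_2'\varrho'-\sigma_2\varrho|\le CH\mu$. As $|\sigma_2'-\sigma_2|\le2H$,
$$\sigma_2|\varrho'-\varrho|\le CH\mu+2H|\varrho'|.$$
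Using $|\varrho'|\le1$ gives the first bound.

The first bound and the identity $\varrho=(\nu_1-\nu_0)\sigma_1/\sigma_2$ show that $|\varrho'|\le C\mu$. Hence $|\varrho'-\varrho|\le CH\mu/\sigma_2$. Because $v$ lies between $\nu_0$ and $\nu_1$,
$$\nu_0+\nu_1\le2v+|\nu_1-\nu_0|\le4\sigma_2^2+|\varrho|\sigma_2/\sigma_1.$$
This gives the second bound. ∎

We apply Lemma 3 to the true and empirical tables at a fixed point $(x,y)$. Altering $2q$ observations changes $H$ by at most $2(q/n)^{1/2}$. By (S.1),
$$H^*=H+2(q/n)^{1/2}\quad\text{satisfies}\quad[H^*]_{4q}\le C(q/n)^{1/2}. \tag{S.2}$$

### S2. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $q=\lceil z\rceil$ and $f=I(\sigma_X\sigma_Y>0)|\widehat\rho-\rho|/2$. Almost surely, $\widehat\rho$ and $\rho$ both vanish at every $(X_i,Y_j)$ where $\sigma_X\sigma_Y=0$. Hence $\|\widehat\rho-\rho\|_n=2\|f\|_n$. By Lemma 3, Lemma 2 applies with
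$$f^*=I(\sigma_X\sigma_Y>0)\min\{1,CH^*/\max(\sigma_X,\sigma_Y)\}.$$
With (S.2), it gives $[\|\widehat\rho-\rho\|_n]^2_{2q}\le C\Lambda(q/n)\le2C\Lambda(z/n)$. Lemma 1 controls $\|\rho\|_n-\|\rho\|$. The triangle and Markov inequalities prove part 1.

For part 2, write $Y=G^{-1}(V)$ with $V$ uniform. Consider the predictors $I(V\le r)$ and $I(V>1-r)$. If $J=\{y:1-r<G(y)<1\}$ is nonempty, put $y_0=\inf J$ and consider also $I(Y>y_0)$. Each is zero throughout the sample with probability at least $(1-r)^n$. Let $w$ be the largest of their MBKRs.

The first two MBKRs have sum at least
$$r\int_{r\le G\le1-r}\Big(\frac{1-G}G+\frac G{1-G}\Big)dG\ge\frac12\int_{r\le G\le1-r}\frac r{\sigma_Y^2}\,dG.$$
The third is at least $\mathrm{pr}(Y=y_0)/2$. Moreover, $\mathrm{pr}\{G(Y)<r\}\le r$ and $\mathrm{pr}(Y\in J)\le r+\mathrm{pr}(Y=y_0)$. Thus $\Lambda_G(r)\le3r+6w$. ∎

*Proof of Theorem 3.* We always have $\mathrm{pr}\{F(X)\le t\}\le t$. So a $\kappa$-regular $X$ satisfies $\mathrm{pr}\{0<\sigma_X^2(X)\le t\}\le4\kappa t$. Integrating this bound gives, for $r\le1$,
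$$\int_{\sigma_X>0}\min(1,r/\sigma_X^2)\,dF\le4\kappa r\log(e/r),\qquad\int_{\sigma_X>0}\sigma_X^{-1}\,dF\le4\sqrt\kappa.$$
Since $\max(\sigma_X^2,\sigma_Y^2)\ge\sigma_X\sigma_Y$,
$$\Lambda(r)\le5\kappa r\log(e/r)\ \text{ if one margin is regular},\qquad\Lambda(r)\le17\kappa r\ \text{ if both are}. \tag{S.3}$$

Take $z=d_1z_n$. The claims are trivial if $z<1$. Otherwise, for small enough $d_1=d_1(d,\kappa)$, Theorem 1 and (S.3) give
$$|\widehat\omega_k^{1/2}-\omega_k^{1/2}|\le(dn^{-\gamma})^{1/2}/3$$
except with probability $e^{-z}$. On this event an important predictor is retained, because $\sqrt2-1/3>1$. On the same event a retained predictor has $\omega_k\ge4dn^{-\gamma}/9$. Union bounds finish the proof. ∎

### S3. Proof of Theorem 2

We use two published inequalities. Onofri (1982) proved that, for smooth $f$ on the unit sphere in $\mathbb R^3$ with its uniform probability measure,
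$$\log\int e^f\le\int f+\frac14\int|\nabla f|^2.$$
The second is the dual form (Bobkov and Götze (1999)) of the transportation inequality of Talagrand (1996). For a standard Gaussian vector $g$ in a Euclidean space and a Lipschitz function $f$,
$$E\exp\big[\inf_h\{f(h)+|g-h|^2/2\}\big]\le\exp Ef(g). \tag{S.4}$$

For $v\in(0,1)$, define $\phi(v)\in L^2(0,1)$ by
$$\phi_t(v)=\{I(v\le t)-t\}/\{t(1-t)\}^{1/2},$$
and let $\tau(v)=\log\{v/(1-v)\}$. Direct integration gives
$$\|\phi(v)\|^2=-\log\{v(1-v)\}-1,\qquad\|\phi(v)-\phi(v')\|^2=|\tau(v)-\tau(v')|. \tag{S.5}$$
Let $\phi^K(v)$ be the orthogonal projection of $\phi(v)$ onto the step functions on $K$ equal cells. It is bounded and continuous in $v$.

For smooth compactly supported $h$, the function $f(v)=\langle h,\phi(v)\rangle$ has mean zero, is constant near 0 and near 1, and satisfies $\int v(1-v)f'(v)^2dv=\|h\|^2$. Regard $f$ as a function of the height $2v-1$ on the sphere. The height is uniformly distributed, and $|\nabla f|^2=v(1-v)f'(v)^2$. Onofri's inequality yields
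$$\log\int_0^1e^{\langle h,\phi(v)\rangle}dv\le\|h\|^2/4. \tag{S.6}$$
By Fatou's lemma this holds for all $h\in L^2(0,1)$. Expanding at $h=0$ shows that the covariance operator of $\phi(Y)$ has norm at most $1/2$.

**Lemma 4.** *Let $c_1,\ldots,c_n$ be fixed Euclidean vectors with $\sum c_i=0$ and $\sum|c_i|^2\le1$. Suppose the eigenvalues of $\sum c_ic_i^{\mathrm T}$ are at most $\lambda>0$. Put*
$$T=\sum_{j=1}^{n-1}\frac n{j(n-j)}\Big|\sum_{i:R_i\le j}c_i\Big|^2.$$
*Then $\mathrm{pr}(\sqrt T\ge\sqrt5+\sqrt{\lambda z})\le e^{-z}$ for all $z>0$.*

*Proof. Step 1: removing the ranks.* Let $W=\sum_ic_i\otimes\phi(Y_i)$. Since $\sum c_i=0$,
$$\|W\|^2=\sum_{j=1}^{n-1}\{\tau(Y_{(j+1)})-\tau(Y_{(j)})\}\Big|\sum_{i:R_i\le j}c_i\Big|^2.$$
The order statistics are independent of the ranks, and the term in braces has mean $1/j+1/(n-j)$. Hence $T=E(\|W\|^2\mid R_1,\ldots,R_n)$. By (S.6), the convex function $\Phi(h)=\log Ee^{\langle h,W\rangle}$ satisfies $\Phi(h)\le\lambda\|h\|^2/4$.

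*Step 2: the Gaussian average of $\Phi$.* Let $\xi(v)$ be an isonormal Gaussian process evaluated at $\phi(v)$. By (S.5), $\xi(v)=\xi(1/2)+\mathbb B\{\tau(v)\}$ for a two-sided Brownian motion $\mathbb B$. We claim that
$$E\log\int_0^1e^{c\xi(v)}dv\le5c^2/2. \tag{S.7}$$
The term $\xi(1/2)$ has mean zero and can be dropped. Note that $\int_0^1e^{|\tau|/2}dv=1+\pi/2<e$.

If $c^2\le1$, Jensen's inequality bounds the left side by $\log\int e^{c^2|\tau|/2}dv\le c^2$. If $c^2>1$, it is at most $1+E\sup_t\{c\mathbb B(t)-|t|/2\}$. The supremum is the maximum of two independent exponential variables with mean $c^2$, so its mean is $3c^2/2$. This proves (S.7).

Let $g$ be standard Gaussian in the space of vector-valued step functions on $K$ cells. Replacing $\phi$ by $\phi^K$ replaces $\xi$ by a conditional expectation. By convexity, this cannot increase the left side of (S.7). Apply (S.7) with $c=\beta|c_i|$ and sum over $i$ to obtain
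$$E\Phi(\beta g)\le5\beta^2/2\quad\text{for every }\beta.$$

*Step 3: the exponential moment.* Fix $0<\theta<1$. Put $\beta^2=2\theta/\lambda$ and $f(h)=(1-\theta)\Phi\{\beta h/(1-\theta)\}$. This is Lipschitz on the step functions, because the projection $W^K$ of $W$ is bounded. By convexity, for every $h$,
$$\Phi(\beta g)\le f(h)+\theta\Phi\{\beta(g-h)/\theta\}\le f(h)+\|g-h\|^2/2.$$
Therefore (S.4) and Step 2 give
$$E\exp(\theta\|W^K\|^2/\lambda)=Ee^{\Phi(\beta g)}\le\exp\Big\{\frac{5\theta}{\lambda(1-\theta)}\Big\}.$$
Fatou's lemma, as $K\to\infty$, and Jensen's inequality with Step 1 give the same bound for $Ee^{\theta T/\lambda}$. For $y>5$, Markov's inequality with $\theta=1-(5/y)^{1/2}$ yields
$$\mathrm{pr}(T\ge y)\le\exp\{-(\sqrt y-\sqrt5)^2/\lambda\}.\qquad∎$$

*Proof of Theorem 2.* Condition on $X_1,\ldots,X_n$. Let $u_i(x)$ be $I(X_i\le x)$ standardized by its empirical mean and variance, or zero if that variance vanishes. Take $c_i=n^{-1}\{u_i(X_1),\ldots,u_i(X_n)\}^{\mathrm T}$. Then $T=n\widehat\omega$ and $\sum|c_i|^2\le1$, so $\lambda=1$ is admissible.

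Without ties, the nonzero part of $\sum c_ic_i^{\mathrm T}$ has, after reordering, the entries
$$\frac{\min(j,l)\{n-\max(j,l)\}}{n\{j(n-j)\,l(n-l)\}^{1/2}},\qquad1\le j,l<n.$$
The positive vector with coordinates $\{j(n-j)\}^{1/2}$ is an eigenvector with eigenvalue $1/2$. By the Perron-Frobenius theorem this is the largest eigenvalue.

For $T(B)$, take $c_i$ to be $n^{-1/2}$ times the standardized indicator of $i\in B$. ∎

### S4. The upper bound in Theorem 4, part 1

By Theorem 2, $E|\widehat{\mathcal A}_{1/2}\cap\mathcal N|\le pe^{-a}=M$. Since $se^{-b}=\alpha$, it suffices to consider an arbitrary sequence of copulas $\Gamma=\Gamma_n$ with
$$(n\omega)^{1/2}\ge(1+\epsilon)\big(\sqrt{a/2}+\sqrt{b/2}\big),$$
and to show that the predictor is eventually lost with probability at most $e^{-b}$. We may pass to subsequences.

If $\omega$ stays away from zero, Theorem 1 and (S.3) suffice. So assume $\omega\to0$. Copulas are Lipschitz and $\iint(\Gamma-uv)^2\le\omega$, so $\Gamma(u,v)\to uv$ uniformly. Put $q=\lceil a+b\rceil$ and $r=q/n\to0$. Let $P$ and $P_n$ be the true and empirical laws, and let $\Pi$ be the uniform law on the unit square.

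Fix $\delta\in(0,1)$ and an integer $K$. Define
$$\zeta(u,v)=(P_n-P)\{\phi^K_u(X)\phi^K_v(Y)\},\qquad\Theta=\widehat\rho-\rho-\zeta.$$
Pointwise, $|\rho|\wedge\delta\le|\widehat\rho|+|\zeta|+(|\Theta|\wedge\delta)$. Hence
$$\widehat\omega^{1/2}\ge\big\||\rho|\wedge\delta\big\|_n-\|\zeta\|_n-\big\||\Theta|\wedge\delta\big\|_n. \tag{S.8}$$

*The first term.* We show that $\{|\rho|>\delta\}$ has area $o(\omega)$. By reflection it suffices to consider a point of this set with $u,v\le1/2$. Put $z=(uv)^{1/2}$. Then
$$\delta z/2<|\Gamma(u,v)-uv|\le\min(u,v).$$
Thus $\max(u,v)<2z/\delta$, and $z\to0$ uniformly over such points. For large $n$ we have $uv<\delta z/2$, which forces $\Gamma(u,v)>\delta z/2$.

By monotonicity, $\Gamma(u',v')-u'v'\ge\delta z/4$ whenever $u',v'\in[2z/\delta,(\delta z)^{1/2}/2]$. Therefore
$$\omega\ge(\delta z/4)^2\log^2\{\delta^{3/2}/(4z^{1/2})\}.$$
So $\max(u,v)=o(\omega^{1/2})$ uniformly, which proves the area bound. By Lemma 1, applied to $(|\rho|\wedge\delta)/\delta$, except with probability $e^{-2q}$,
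$$\big\||\rho|\wedge\delta\big\|_n\ge\{1-o(1)\}\omega^{1/2}-C\delta r^{1/2}.$$

*The second term.* Except with probability $2Ke^{-cn}$, where $c=c(\delta,K)>0$, each marginal cell has empirical frequency at most $(1+\delta)/K$. Then $\|\zeta\|_n\le(1+\delta)\|\zeta\|$.

Choose a finite set $\mathcal H$ of unit step functions on the $K\times K$ grid, depending only on $\delta$ and $K$, such that $\|\zeta\|\le(1+\delta)\max_{h\in\mathcal H}\langle h,\zeta\rangle$ for every step function $\zeta$. Each $\langle h,\zeta\rangle$ is a centered sample mean of the bounded continuous function $\langle h,\phi(X)\otimes\phi(Y)\rangle$. The variance of this function converges to its variance under $\Pi$, which is at most $1/4$. As $q=o(n)$, Bernstein's inequality gives, for large $n$,
$$\mathrm{pr}\big(\sqrt n\langle h,\zeta\rangle\ge\sqrt{b/2}+\delta\sqrt q\big)\le e^{-b-\delta^2q}.$$

*The third term.* Let $\Theta^*(u,v)$ be the supremum of $|\Theta(u,v)|$ over all alterations of at most $2q$ observations. Rational alterations suffice, so it is measurable. Lemma 3, (S.2) and the boundedness of $\phi^K$ give the integrable bound
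$$r^{-1}[\Theta^*(u,v)]_{2q}^2\le C\{u(1-u)v(1-v)\}^{-1/2}+C_K,$$
where $C_K$ depends only on $K$.

Fix $(u,v)$. The true table $\mathbf t$ converges to the independence table $\mathbf t^0$. The function $\varrho$ is bounded, and is smooth near $\mathbf t^0$. Hence, for all tables $\mathbf t'$,
$$|\varrho(\mathbf t')-\varrho(\mathbf t)-D\varrho(\mathbf t^0)(\mathbf t'-\mathbf t)|\le C_{u,v}\big(|\mathbf t-\mathbf t^0|+|\mathbf t'-\mathbf t|\big)|\mathbf t'-\mathbf t|.$$
For the empirical table, the linear term is $(P_n-P)\{\phi_u(X)\phi_v(Y)\}$. Put
$$g_{uv}=\phi_u(X)\phi_v(Y)-\phi_u^K(X)\phi_v^K(Y).$$
Altering $2q$ observations changes the sample mean of a bounded function by $O(r)$. Consequently,
$$[\Theta^*(u,v)]_{2q}\le[(P_n-P)g_{uv}]_{2q}+o(r^{1/2})\le C(r\,\Pi g_{uv}^2)^{1/2}+o(r^{1/2}).$$
The last step uses Bernstein's inequality and $Pg_{uv}^2\to\Pi g_{uv}^2$, which holds because $g_{uv}$ is bounded and $\Pi$-almost everywhere continuous.

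Let $\eta_K^2=\iint\Pi g_{uv}^2\,du\,dv$. This is the mean squared projection error of $\phi(X)\otimes\phi(Y)$ under $\Pi$, so $\eta_K\to0$ as $K\to\infty$. Apply Lemma 2 with $f=(|\Theta|\wedge\delta)/\delta$ and $f^*=(\Theta^*\wedge\delta)/\delta$, and use the reverse Fatou lemma. Except with probability $e^{-2q}$,
$$\big\||\Theta|\wedge\delta\big\|_n\le C\{\delta+\eta_K+o(1)\}r^{1/2}.$$

*Conclusion.* The exceptional probabilities sum to $2e^{-2q}+2Ke^{-cn}+|\mathcal H|e^{-b-\delta^2q}$, which is eventually at most $e^{-b}$. Outside these events, (S.8) gives
$$(n\widehat\omega)^{1/2}\ge\{1-o(1)\}(n\omega)^{1/2}-\sqrt{b/2}-C\{\delta+\eta_K+o(1)\}\sqrt q.$$
For $\delta$ small and $K$ large in terms of $\epsilon$, this eventually exceeds $\sqrt5+\sqrt{a/2}$. ∎

### S5. The upper bound in Theorem 4, part 2

Write $\Psi_n=\Psi(a,b\ell)$, and now put $r=b/n=e^{-\ell}$. Under (A2), $\ell\to\infty$ and $\log n=o(b\ell)$. By (3.2),
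$$b=o(\Psi_n),\qquad a'=a+o(\Psi_n),\qquad\Psi_n=o(n). \tag{S.9}$$

*Independent predictors.* Condition on the values of a predictor in $\mathcal N$. For a split $B$ of size $m$, $L(B)$ is a sum of $m$ scores drawn without replacement. A single score is stochastically smaller than a standard exponential variable.

Theorem 4 of Hoeffding (1963) states that a continuous convex function of such a sum has no larger expectation than under sampling with replacement. Thus $Ee^{\theta L(B)}\le(1-\theta)^{-m}$ for $0<\theta<1$. Optimizing gives $\mathrm{pr}\{L(B)\ge y\}\le e^{-\Delta(m,y)}$ for $y\ge m$.

By this bound and Theorem 2, each event in (3.3) has probability at most $e^{-a'}$. There are at most $3(n-1)$ distinct events, because $T(B)=T(B^c)$. The predictor is therefore retained with probability at most $e^{-a}$, as required.

*Important predictors.* Consider any sequence of distributions with $n\omega\ge(1+\epsilon)\Psi_n$. We show that the probability of loss is eventually at most $e^{-b}$. Choose $x_0$ with
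$$A=\int_0^1\rho^2(x_0,v)\,dv\ge\omega.$$
Let $Z$ be the indicator of the less probable of $\{X\le x_0\}$ and $\{X>x_0\}$. Put $\pi=EZ\in(0,1/2]$ and $B=\{i:Z_i=1\}$. Passing to subsequences leaves two cases.

*Case 1: $\pi/r\to\infty$.* Apply Lemma 2 with $q=\lceil b\rceil$ to $|\widehat\rho-\rho|(x_0,v)/2$, regarded as a function of $(x,v)$. Use the first bound of Lemma 3 when $\bar v<\pi$, and the second when $\bar v\ge\pi$. By (S.2), the Cauchy-Schwarz inequality and $\log(1/\pi)\le\ell$,
$$
\begin{aligned}
\big[\|(\widehat\rho-\rho)(x_0,\cdot)\|_n\big]_{2q}^2
&\le Cr+Cr\int_{\bar v\ge\pi}\Big\{\frac{|\rho(x_0,v)|}{(\pi\bar v)^{1/2}}+\frac r{\pi\bar v}\Big\}dv\\
&\le Cr\big\{1+(A\ell/\pi)^{1/2}+r\ell/\pi\big\}.
\end{aligned}
$$
Since $A\ge r\ell$, this is at most $CA\{1/\ell+(r/\pi)^{1/2}+r/\pi\}=o(A)$.

Together with Lemma 1, this shows that, except with probability $2e^{-2b}$,
$$n\|\widehat\rho(x_0,\cdot)\|_n^2\ge\{1-o(1)\}nA.$$
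On this event the left side is positive, so $B$ is a split and the left side equals $T(B)$. By (S.9) and $a\le\Psi_n$, the first condition in (3.3) holds.

*Case 2: $\pi\le Dr$ for a constant $D\ge1$.* Let $\chi(v)=\log\{1/(2\bar v)\}$, so that $\chi(Y)$ is standard exponential. We have $A=\|E\{Z\phi(Y)\}\|^2/\{\pi(1-\pi)\}$. By the Cauchy-Schwarz inequality and (S.5),
$$(1-\pi)A\le E\{Z\|\phi(Y)\|^2\}\le E\{Z\chi(Y)\}+\pi.$$
Put $L'=\sum_iZ_i\min\{\chi(Y_i),\ell\}$ and $\mu=EL'$. Since $E\{\chi(Y)-\ell\}_+=r$, for large $n$,
$$\mu\ge(1-\pi)nA-(D+1)b\ge(1+\epsilon/2)\Psi_n.$$

By (S.1), a binomial variable with mean at most $x$ exceeds $9x$ with probability at most $e^{-4x}$. Apply this to $|B|$, and to the numbers of responses in $[0,2^jr]$ and $[1-2^jr,1]$ for $j\ge0$. Except with probability $Ce^{-4b}$,
$$|B|\le9Db,\qquad\min(R_i,n+1-R_i)\le18n\max(\bar Y_i,r)\ \text{ for all }i.$$
On this event $L(B)\ge L'-9Db\log36$.

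Let $y=\Psi(9Db,a')+9Db\log36$. By (3.2) and (S.9), $y=a+o(\Psi_n)$. Homogeneity and continuity give $\Psi\{y,(b+1)\ell\}\sim\Psi_n$. So eventually $y\le\mu$ and $\Delta(y,\mu)\ge(b+1)\ell$. Applying (S.1) to $L'/\ell$ yields $\mathrm{pr}(L'\le y)\le e^{-b-1}$.

Thus, except with probability $e^{-b-1}+Ce^{-4b}\le e^{-b}$, we have $0<|B|<n$ and $L(B)\ge\Psi(|B|,a')$. This is the second condition in (3.3). ∎

### S6. The lower bounds in Theorem 4

Let $Y_1,\ldots,Y_n$ be independent and uniform. Let $P_0,P_1,Q$ be conditional laws of one predictor column given the responses, with $Q$ absolutely continuous with respect to the other two. Under $P_0$ the column is independent of the responses.

For $S\subseteq\{1,\ldots,p\}$, let $\mathbb P_S$ make the columns conditionally independent, with law $P_1$ for $k\in S$ and $P_0$ otherwise. In our constructions $\mathbb P_S$ is the law of a random sample. The conditional density of $Y$ given $\mathbf x$ is proportional to the product over $k\in S$ of the densities of $X_k$ given $Y$, and $\mathcal A=S$.

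For $k\in S$, let $\mathbb Q_{S,k}$ be $\mathbb P_S$ with the law of column $k$ changed to $Q$. For a given rule, let $\beta_n$ be the average of $\mathbb Q_{S,k}(k\in\widehat{\mathcal A})$ over all $S$ with $|S|=s$ and all $k\in S$. The next lemma is a change-of-measure argument of the usual kind.

**Lemma 5.** *Assume* (A2), *and suppose* (3.1) *holds under $\mathbb P_S$ whenever $|S|\le s$.*

1. *If $dQ/dP_0=o_p(e^a)$ under $Q$, then $\beta_n\to0$.*
2. *If $dQ/dP_1=o_p(e^b)$ under $Q$, then $\liminf\beta_n\ge1-2^{-1/2}$.*

*In particular, the two hypotheses cannot hold together.*

*Proof.* For part 1, choose $\eta=\eta_n\to0$ with $Q(dQ/dP_0>\eta e^a)\le\eta$. Then
$$\mathbb Q_{S,k}(k\in\widehat{\mathcal A})\le\eta+\eta e^a\,\mathbb P_{S\setminus\{k\}}(k\in\widehat{\mathcal A}).$$
Given $S\setminus\{k\}$, the index $k$ is uniform over $p-s+1$ members of $\mathcal N$. Hence $\beta_n\le\eta+\eta e^aM/(p-s+1)\le3\eta$.

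For part 2, choose $\eta\to0$ with $Q(dQ/dP_1>\eta e^b)\le\eta$. Let $W_k$ be $dQ/dP_1$ evaluated at column $k$, set to zero when it exceeds $\eta e^b$. Let $W=s^{-1}\sum_{k\in S}W_k$. Under $\mathbb P_S$, the $W_k$ are independent given the responses, with conditional means at most one. Thus $EW^2\le1+\eta e^b/s=1+\eta/\alpha$, and
$$\frac1s\sum_{k\in S}\mathbb Q_{S,k}(k\notin\widehat{\mathcal A})\le\eta+E\{W\,I(S\not\subseteq\widehat{\mathcal A})\}\le\eta+(\alpha+\eta)^{1/2}.\qquad∎$$

*Part 1.* Let $P^\theta$ correspond to the copula density $1+3\theta(2u-1)(2v-1)$. Its MBKR is $\theta^2/4$. As $\theta,\theta'\to0$, the log likelihood ratio of $\theta$ to $\theta'$ for one observation has, under $\theta$, mean $\{1+o(1)\}(\theta-\theta')^2/2$ and variance $O\{(\theta-\theta')^2\}$.

Fix $\epsilon\in(0,1)$, and define $\theta_1,\theta_2>0$ by $n\theta_1^2=2(1-\epsilon)a$ and $n\theta_2^2=2(1-\epsilon)b$. Take $P_0=P^0$, $Q=P^{\theta_1}$ and $P_1=P^{\theta_1+\theta_2}$. By Chebyshev's inequality,
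$$\log(dQ/dP_0)=\{1-\epsilon+o_p(1)\}a,\qquad\log(dQ/dP_1)=\{1-\epsilon+o_p(1)\}b.$$
By Lemma 5, for large $n$ no rule is valid at level $(\theta_1+\theta_2)^2/4=(1-\epsilon)(\sqrt a+\sqrt b)^2/(2n)$.

*Part 2.* Put $t=\Psi_n/n\to0$ and $\ell'=\log(1/t)$. Then $\ell'\le\ell$ for large $n$, and $\ell'\sim\ell$ if $a=O(b\ell)$. Let $P[z_1,z_2]$ be the law of a binary predictor with
$$\mathrm{pr}(X=1\mid Y=v)=\frac{z_1}{nt}I(v\le t)+\frac{z_2}n.$$
Its covariance with $I(Y\le v)$ is $z_1\{\min(t,v)-tv\}/(nt)$. Integrating gives
$$n\omega=\frac{z_1^2}{z_1+z_2}\{\ell'+O(1)\}. \tag{S.10}$$

We need two likelihood ratio estimates. First, let $x\to\infty$ with $x=o(nt)$. Under $P[x,0]$ the number of ones is $x\{1+o_p(1)\}$. Each contributes $\ell'$ to the log likelihood ratio against $P[0,x]$, and the zeros together contribute at most $2x$. Hence
$$\log\frac{dP[x,0]}{dP[0,x]}\le\{1+o_p(1)\}x\ell'. \tag{S.11}$$

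Second, suppose that $a=O(b\ell)$ and $z_1\asymp b$. Suppose $x_1$ is zero or of order $b$, and that $x_2,z_2$ are both zero or both of order $b$. All success probabilities then tend to zero. Under $P[x_1,x_2]$, the numbers of responses below and above $t$ are $nt\{1+o_p(1)\}$ and $n\{1+o_p(1)\}$. The numbers of ones among them are $x_1+o_p(b)$ and $x_2+o_p(b)$. Substituting into the Bernoulli likelihood gives
$$\log\frac{dP[x_1,x_2]}{dP[z_1,z_2]}=\Delta(x_1,z_1)+\Delta(x_2,z_2)+o_p(b). \tag{S.12}$$

Now fix $\epsilon\in(0,1)$ and put $z=(1-\epsilon)\Psi_n/\ell'$. Take $P_1=P[z,0]$, $Q=P[x,0]$ and $P_0=P[0,x]$. By (S.10), $P_1$ has $n\omega\sim(1-\epsilon)\Psi_n$. Along a subsequence, $a/(b\ell)\to c\in[0,\infty]$. We choose $x$ as follows.

- If $c=0$, take $x=0$. Then $Q=P_0$ and $\Delta(0,z)\sim(1-\epsilon)b$.
- If $0<c<\infty$, take $x=(1-\epsilon)a/\ell'$. Then $x\ell'=(1-\epsilon)a$ and $\Delta(x,z)=(1-\epsilon)b\ell/\ell'\sim(1-\epsilon)b$.
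- If $c=\infty$, take $x=z$. Then $Q=P_1$ and $x\ell'\sim(1-\epsilon)a$.

In each case both hypotheses of Lemma 5 hold, either trivially or by (S.11) and (S.12). Hence $\liminf nw^*(\mathcal P_2)/\Psi_n\ge1-\epsilon$.

*Part 3.* Fix $n$ and $k$. Let $Y$ be Bernoulli with mean $\delta$, let $X_k=Y$, and let the other predictors be zero. Then $\mathcal A=\{k\}$ and $\omega_k=(1-\delta)^2$. As $\delta\to0$, the data consist entirely of zeros with probability tending to one. A rule valid at a level $w<1$ must therefore retain each $k$ with probability at least $1-\alpha$ on those data. This forces $M\ge(p-1)/2\ge p/4$, contrary to $a\to\infty$. ∎

### S7. Proof of Theorem 5

For part 1, Theorem 2 gives the second requirement in (3.1). Theorem 1 with $z=b$ and (S.3) give $(n\widehat\omega_k)^{1/2}\ge(n\omega_k)^{1/2}-C\sqrt{b\ell}$ except with probability $e^{-b}$. This gives the first requirement. The comparison with the boundary follows from (3.2).

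For part 2, put $z^*=\Psi(c,1)$ and $\vartheta=z^*/c>1$, and fix $\vartheta'\in(1,\vartheta)$. For small $h>0$, let
$$x_1=c+\vartheta h-h^{3/2},\qquad x_2=\vartheta h,\qquad z_1=z^*+\vartheta'h,\qquad z_2=h.$$
Taylor expansion gives
$$\frac{x_1^2}{x_1+x_2}=c-h^{3/2}+O(h^2),\qquad\frac{z_1^2}{z_1+z_2}=z^*+(\vartheta'-1)h+O(h^2),$$
$$\Delta(x_1,z_1)+\Delta(x_2,z_2)=1-(\vartheta-1)(1-\vartheta'/\vartheta)h+o(h).$$
Fix $h$ so that these three quantities are, respectively, below $c$, above $z^*$ and below one. Choose $\eta>0$ with $z_1^2/(z_1+z_2)>(1+\eta)z^*$.

Take $P_1=P[z_1b,z_2b]$. By (S.10) and Theorem 4, its MBKR eventually exceeds $(1+\eta)w^*(\mathcal P_2)$. Suppose a threshold rule is valid at that level along a subsequence. By Theorem 1 and (S.3), for a continuous response,
$$(n\widehat\omega)^{1/2}=(n\omega)^{1/2}+O_p(\sqrt{\log n})=(n\omega)^{1/2}+o_p(\sqrt{b\ell}).$$

First take $Q=P[xb,0]$ and $P_0=P[0,xb]$, for any fixed $0<x<c$. By (S.11) and part 1 of Lemma 5, $Q(n\widehat\omega\ge y_n)\to0$. Under this $Q$, $n\widehat\omega/(b\ell)\to x$ in probability. Hence $\liminf y_n/(b\ell)\ge c$.

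Next take $Q=P[x_1b,x_2b]$. Under this law $n\widehat\omega/(b\ell)$ converges in probability to $x_1^2/(x_1+x_2)<c$. Thus $\beta_n=Q(n\widehat\omega\ge y_n)\to0$. But (S.12) gives $dQ/dP_1=o_p(e^b)$, which contradicts part 2 of Lemma 5. ∎

## References

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electronic Journal of Statistics* **9**, 2170–2201.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* **163**, 1–28.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics* **46**, 1837–1875.

De Wet, T. (1980). Cramér-von Mises tests for independence. *Journal of Multivariate Analysis* **10**, 38–50.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics* **48**, 3206–3227.

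Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Gao, Z. (2019). Five shades of grey: phase transitions in high-dimensional multiple testing. arXiv:1910.05701.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Klusowski, J. M. and Tian, P. M. (2020). Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* **107**, 1129–1139.

Liu, W., Ke, Y., Liu, J. and Li, R. (2022). Model-free feature screening and FDR control with knockoff features. *Journal of the American Statistical Association* **117**, 428–443.

Mukherjee, R., Pillai, N. S. and Lin, X. (2015). Hypothesis testing for high-dimensional sparse binary regression. *The Annals of Statistics* **43**, 352–381.

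Onofri, E. (1982). On the positivity of the effective action in a theory of random surfaces. *Communications in Mathematical Physics* **86**, 321–326.

Pettitt, A. N. (1976). A two-sample Anderson-Darling rank statistic. *Biometrika* **63**, 161–168.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis* **6**, 587–600.

Zhou, Y. and Zhu, L. (2018). Model-free feature screening for ultrahigh dimensional data through a modified Blum-Kiefer-Rosenblatt correlation. *Statistica Sinica* **28**, 1351–1370.
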